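# Finite-Horizon Approximation of Optimal Stabilization with $C^1$ Value Functions: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Summary.** We revisit a theorem of Fotiadis and Vamvoudakis on control-affine systems with continuously differentiable value functions. It asserts that, for any positive semidefinite terminal cost, the finite-horizon value function and feedback law converge to their infinite-horizon counterparts, uniformly on a compact set. We prove the assertion on value functions in full. When the state cost stays away from zero at infinity, the proof is a single chain of inequalities, and a connectedness argument removes this restriction. The same chain gives mean-square convergence of the controls along optimal trajectories, on the first half of the horizon. The assertion that the feedback laws converge uniformly is false as stated, and we give an explicit counterexample. We prove it when the state cost is locally Lipschitz and the system has a stabilizable linearization or, more generally, the value gradients do not grow too fast with the horizon.

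## 1 Introduction

Optimal stabilization asks for a feedback law that drives a system to the origin at the least total cost. Its value function $V^\star$ solves a stationary Hamilton–Jacobi–Bellman (HJB) equation, which usually has other solutions too. One way to select $V^\star$ is to compute the value function $V_T$ for a long finite horizon $T$. Fotiadis and Vamvoudakis base a learning method on this idea. They justify it by [1, Theorem 1], which states that $V_T(\cdot,0)\to V^\star$ and that the optimal feedback laws satisfy $\mu_T(\cdot,0)\to\mu^\star$, both uniformly on a compact set.

Their proof encloses the terminal cost between two special ones. It then uses five lemmas: monotonicity in $T$, decay of the terminal state, pointwise convergence, an application of Dini's theorem, and an upper estimate. Related comparison arguments appear in receding horizon control [2] and value iteration [3,4]. Two steps in [1] are incomplete. Decay of the terminal state is inferred from a small running cost, although the state cost may be small far from the origin. Also, convergence of the feedback laws, which involve gradients, is inferred from convergence of values and trajectories.

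A different approach stops the finite-horizon trajectory at a time when its state cost is small. This device is familiar from model predictive control [5]. The closest work to ours is that of Rodrigues [6, Theorem 2.13 and Section 3.3], who selects such a time in $[T/2,T]$. For a fixed initial state, he obtains convergence of the costs and, by weak compactness, weak convergence of a subsequence of controls. Convergence of controls has also been studied by $\Gamma$-convergence [7] and, for bilinear systems, by sensitivity analysis [8]. The usual route to convergence of gradients is semiconcavity [9], which asks for smoother dynamics than those in [1].

*Contributions:* We borrow the stopping time from [5,6] and insert it in the classical completion of squares, keeping the quadratic remainder. The resulting inequality bounds the value error, the control error and the cost of the tail at once, for every terminal cost. It replaces the five lemmas of [1], and it needs neither the weak compactness nor the subsequences of [6]. In the setting of [1], recalled in Assumption 1, we obtain:

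a) uniform convergence of the value functions, with no further hypothesis (Theorem 1);

b) uniform convergence of the feedback laws, for a locally Lipschitz state cost, under a gradient growth condition that holds whenever the system has a stabilizable linearization (Theorem 2);

c) a counterexample to uniform convergence of the feedback laws without that condition (Proposition 1).

Thus b) is narrower than the statement in [1], and c) shows that the statement has to be narrowed.

*Structure:* Section 2 fixes the setting. Section 3 treats the value functions and Section 4 the feedback laws. Section 5 gives the counterexample, and Section 6 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $s_+=\max\{s,0\}$. The letter $C$ denotes constants that may change from line to line but do not depend on the horizon or the initial state.

## 2 Problem Formulation

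The system and its running cost are
$$\dot x=f(x)+g(x)u,\qquad \ell(x,u)=Q(x)+u^{\mathrm T}Ru,$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The maps $f,g$ are locally Lipschitz, $f(0)=0$, $Q$ is continuous and positive definite, and $R\succ0$. Replacing $u$ by $R^{1/2}u$ and $g$ by $gR^{-1/2}$, we take $R=I$.

Let $V^\star\ge0$ be the optimal value of $\int_0^\infty\ell\,\mathrm dt$ over stabilizing policies. Given a terminal cost $\phi\ge0$ with $\phi(0)=0$, let $V_T(x,t)$ be the optimal value of $\int_t^T\ell\,\mathrm d\tau+\phi(x(T))$ from state $x$ at time $t$. Fix a compact set $\Omega\subset\mathbb R^n$, and put
$$\mu^\star=-\tfrac12g^{\mathrm T}\nabla_xV^\star,\qquad \mu_T=-\tfrac12g^{\mathrm T}\nabla_xV_T .$$
The following assumption collects the standing hypotheses of [1].

**Assumption 1.** The functions $V^\star$ and $V_T$, $T>0$, are $C^1$ on $\mathbb R^n$ and $\mathbb R^n\times[0,T]$, respectively, and solve
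$$\nabla_xV^{\star\mathrm T}f+Q-|\mu^\star|^2=0,\qquad V^\star(0)=0,$$
$$\nabla_tV_T+\nabla_xV_T^{\mathrm T}f+Q-|\mu_T|^2=0,\qquad V_T(\cdot,T)=\phi .$$
The policies $\mu^\star$ and $\mu_T$ attain these values. Under $\mu^\star$, the origin is asymptotically stable and its region of attraction $\mathcal A$ contains $\Omega$.

Along any trajectory with input $u$, the HJB equations give
$$\ell(x,u)+\tfrac{\mathrm d}{\mathrm dt}V^\star(x)=|u-\mu^\star(x)|^2, \tag{1}$$
$$\ell(x,u)+\tfrac{\mathrm d}{\mathrm dt}V_T(x,t)=|u-\mu_T(x,t)|^2. \tag{2}$$
An *optimal pair* is a solution $(x,u)$ on $[0,T]$ with $u(t)=\mu_T(x(t),t)$. We write $x_0=x(0)$, and $x^\star$ for a trajectory from $x_0$ under $\mu^\star$. Neither trajectory is assumed unique. As in [1], we use the standard fact that $x^\star(T)\to0$ uniformly for $x_0$ in a compact subset of $\mathcal A$ [11].

**Remark 1.** If $\phi$ is merely continuous and $V_T$ is $C^1$ only for $t<T$, apply the results below with terminal cost $V_1(\cdot,0)$ and horizon $T-1$. This leaves $V_T(\cdot,0)$ and $\mu_T(\cdot,0)$ unchanged.

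## 3 Uniform Approximation of $V^\star$

### 3.1 The Basic Inequality

Given an optimal pair $(x,u)$ with $x_0\in\Omega$, let $\sigma$ minimize $Q(x(t))$ over $[T/2,T]$, and set
$$v=u-\mu^\star(x),\qquad E=\phi(x^\star(T))+V^\star(x(\sigma)).$$

**Lemma 1.** *Under Assumption 1,*
$$0\le\int_0^\sigma|v|^2\,\mathrm dt+\int_\sigma^T\ell(x,u)\,\mathrm dt\le V_T(x_0,0)-V^\star(x_0)+V^\star(x(\sigma))\le E, \tag{3}$$
*and hence $|V_T(x_0,0)-V^\star(x_0)|\le E$. As $T\to\infty$, $E\to0$ uniformly over the optimal pairs that start in $\Omega$ and whose states remain in a given compact set. If $\liminf_{|x|\to\infty}Q(x)>0$, the restriction to a compact set is unnecessary.*

*Proof.* For the middle inequality, integrate (1) over $[0,\sigma]$ and use $\int_0^T\ell\,\mathrm dt\le V_T(x_0,0)$. For the last one, use $\mu^\star$ as a competitor on $[0,T]$, which gives $V_T(x_0,0)\le V^\star(x_0)+\phi(x^\star(T))$. By the choice of $\sigma$,
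$$Q(x(\sigma))\le\frac2T\Big(V^\star(x_0)+\phi(x^\star(T))\Big)\longrightarrow0$$
uniformly. In either of the two cases this forces $x(\sigma)\to0$ uniformly, so $E\to0$. ∎

When $Q$ stays away from zero at infinity, as in every example of [1], this already proves uniform convergence of the value functions.

### 3.2 Uniform Approximation with Arbitrary State Cost

For general $Q$, we show that optimal trajectories cannot escape. We use two classical facts.

**(F1)** *Converse Lyapunov theorem* [10,11]. Suppose that $F$ is continuous and the origin is asymptotically stable for $\dot x=F(x)$. Then its region of attraction is open and carries a smooth positive definite function $U$, with compact sublevel sets, such that $\nabla U^{\mathrm T}F<0$ off the origin.

**(F2)** *Kneser–Hukuhara theorem* [12, Chapter 2]. For a bounded continuous vector field on $\mathbb R^n\times[0,T]$, the solutions starting in a compact connected set form a connected subset of $C([0,T];\mathbb R^n)$.

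We apply (F1) to $F=f+g\mu^\star$. If $V^\star$ is radially unbounded, one can simply take $U=V^\star$. If solutions are unique, (F2) reduces to continuous dependence on the initial state.

**Lemma 2.** *Under Assumption 1, there are a compact set $D$ and a number $T_0$ such that, for $T\ge T_0$, every optimal trajectory from $\Omega$ remains in $D$.*

*Proof.* Choose $a>0$ with $\Omega\subset D_0=\{U\le a\}$, and let $D=\{U\le a+1\}$. The set $D_0$ is connected, since each of its points flows to the origin inside it. On the compact shell $\{a\le U\le a+1\}$ we have $\nabla U^{\mathrm T}F\le-c$ and $Q\ge c$ for some $c>0$. While a trajectory is in this shell, it therefore satisfies both
$$\dot U\le-c+C|v|\le C|v|^2\qquad\text{and}\qquad \dot U\le C(1+|u|)\le C\ell(x,u).$$
Apply Lemma 1 with $D_0$ in place of $\Omega$. It shows that, for large $T$, every optimal trajectory that starts in $D_0$ *and remains in $D$* satisfies
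$$\max_{t\in[0,T]}U(x(t))\le a+CE\le a+\tfrac12. \tag{4}$$

Multiply $f+g\mu_T$ by a compactly supported continuous function of $x$ that equals $1$ on $D$. Let $\mathcal S$ be the set of solutions of the resulting system that start in $D_0$. The members of $\mathcal S$ that remain in $D$ form a closed subset, which is also open by (4). It contains the zero solution, because $V_T\ge0=V_T(0,t)$ gives $\mu_T(0,t)=0$. By (F2) this subset is all of $\mathcal S$, so (4) holds throughout $\mathcal S$.

If an optimal trajectory from $\Omega$ reached the level $U=a+1$, it could be continued from the first such time to a member of $\mathcal S$. This contradicts (4). ∎

Let $\varepsilon_T$ be the supremum of $E$ over $x_0\in\Omega$ and over all choices of $x$, $x^\star$ and $\sigma$.

**Theorem 1.** *Let Assumption 1 hold, with an arbitrary positive semidefinite terminal cost $\phi$. Then $\varepsilon_T\to0$, and every optimal pair with $x_0\in\Omega$ satisfies*
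$$|V_T(x_0,0)-V^\star(x_0)|\le\varepsilon_T,\qquad \int_0^{T/2}|\mu_T(x(t),t)-\mu^\star(x(t))|^2\,\mathrm dt\le\varepsilon_T. \tag{5}$$
*In particular, $V_T(\cdot,0)\to V^\star$ uniformly on $\Omega$.*

*Proof.* Apply Lemma 1 with the compact set of Lemma 2. ∎

**Remark 2.** For general $Q$, any proof has to use the regularity of $V_T$, as Lemma 2 does. Take $\dot x=x+u$, $Q=x^2/(1+x^2)^2$, $\phi=0$ and $x_0=1$. The zero input gives $V_T(1,0)\le1/4$. A stabilizing input has $\int_0^\infty e^{-t}u\,\mathrm dt=-1$, so $V^\star(1)\ge2$ by the Cauchy–Schwarz inequality. Here $V^\star$ is smooth, and it is the finite-horizon part of Assumption 1 that fails.

## 4 Uniform Approximation of $\mu^\star$

By (5), the control error $v$ is small at some very early time $h$. It remains to show that the control changes little between times $0$ and $h$. The relevant quantity is
$$G_T=\max_{x\in\Omega}|\nabla_xV_T(x,0)|.$$
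Throughout this section Assumption 1 holds, $Q$ is locally Lipschitz, and $T\ge T_0$. Let $N$ be the closed unit neighborhood of $D$. Let $L\ge1$ bound $|f|$, $|g|$, $|\mu^\star|$ and the Lipschitz constants of $f,g,Q$ on $N$.

### 4.1 Variation of the Optimal Control

The next lemma is an elementary form of the classical link between the value gradient and the costate [9, Chapter 7]. It uses no derivatives of $f$, $g$ or $Q$.

**Lemma 3.** *Let $(x,u)$ be an optimal pair with $x_0\in\Omega$, and let $h\in[0,T]$ satisfy $\Lambda:=L\int_0^h(1+|u|)\,\mathrm dt\le\frac14$. Then*
$$|x(h)-x_0|\le\Lambda,\qquad |u(h)-u(0)|\le3L\Lambda(1+G_T).$$

*Proof.* The first bound follows from $|\dot x|\le L(1+|u|)$.

For the second, take a unit vector $\xi$ and $0<\lambda<\frac12$. Let $y$ start at $x_0+\lambda\xi$ with the same input $u(\cdot)$, and put $d=y-x$. While $y\in N$ and $t\le h$, we have $|d(t)-\lambda\xi|\le\Lambda\max_{[0,t]}|d|$. Hence $|d|\le2\lambda$, the state $y$ stays in $N$ on $[0,h]$, and $|d(h)-\lambda\xi|\le2\lambda\Lambda$. Integrating (2) along $y$ and along $x$ gives
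$$V_T(x_0+\lambda\xi,0)-V_T(x_0,0)\le\int_0^h\big(Q(y)-Q(x)\big)\mathrm dt+V_T(y(h),h)-V_T(x(h),h).$$
The integral is at most $2\lambda\Lambda$. Write $p(t)=\nabla_xV_T(x(t),t)$, divide by $\lambda$, let $\lambda\to0$, and maximize over $\xi$. This yields
$$|p(0)-p(h)|\le2\Lambda(1+|p(h)|)\le2\Lambda(1+G_T)+\tfrac12|p(0)-p(h)|.$$
Thus $|p(0)-p(h)|\le4\Lambda(1+G_T)$. Since $u=-\frac12g(x)^{\mathrm T}p$,
$$|u(h)-u(0)|\le\tfrac12L|p(h)-p(0)|+\tfrac12L\Lambda G_T\le3L\Lambda(1+G_T).\qquad∎$$

### 4.2 A Gradient Bound from Stabilizability

The next lemma gives a condition on the data that keeps $G_T$ bounded. Its proof uses the standard device of tracking a trajectory with a linear feedback.

**Lemma 4.** *If $f$ is $C^1$ near the origin and $(A,B)=\big(\frac{\partial f}{\partial x}(0),g(0)\big)$ is stabilizable, then $G_T$ is bounded for $T\ge T_0$.*

*Proof.* Choose $K$ with $A+BK$ Hurwitz. After a linear change of coordinates, there is $c>0$ with $d^{\mathrm T}(A+BK)d\le-3c|d|^2$ for all $d$.

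Let $(x,u)$ be an optimal pair with $x_0\in\Omega$. Let $y$ start near $x_0$ with input $u+Kd$, where $d=y-x$. Then
$$\dot d=\big[f(y)-f(x)+g(y)Kd\big]+\big(g(y)-g(x)\big)u.$$
Choose $\delta\in(0,1]$ so that the bracket is within $c|d|$ of $(A+BK)d$ whenever $|x|,|d|\le\delta$. Since $x\in D$, as long as $|d|\le\delta$ we have
$$d^{\mathrm T}\dot d\le\begin{cases}(-2c+C|u|)\,|d|^2,&|x|\le\delta,\\ C(1+|u|)\,|d|^2,&|x|>\delta.\end{cases}$$
In the second case $Q(x)$ is bounded away from zero. By Young's inequality, both cases give
$$d^{\mathrm T}\dot d\le\big(-c+C\ell(x,u)\big)|d|^2.$$
Now $\int_0^T\ell\,\mathrm dt\le V_T(x_0,0)\le C$, so $|d(t)|\le Ce^{-ct}|d(0)|$. If $d(0)$ is small, this keeps $|d|<\delta$ on all of $[0,T]$.

The functions $Q$ and $\phi=V_T(\cdot,T)$ are Lipschitz on $N$. Comparing the costs of $y$ and $x$ therefore gives
$$V_T(y(0),0)-V_T(x_0,0)\le C\int_0^T(1+|u|^2)|d|\,\mathrm dt+C|d(T)|\le C|d(0)|.$$
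Hence $|\nabla_xV_T(x_0,0)|\le C$. ∎

### 4.3 Uniform Approximation with Arbitrary Terminal Cost

**Theorem 2.** *Let Assumption 1 hold, with an arbitrary positive semidefinite terminal cost $\phi$, and let $Q$ be locally Lipschitz. If*
$$\varepsilon_TG_T\to0, \tag{6}$$
*then $\mu_T(\cdot,0)\to\mu^\star$ uniformly on $\Omega$. Condition (6) holds whenever $f$ is $C^1$ near the origin and the linearization there is stabilizable.*

*Proof.* Fix $\eta\in(0,1]$ and an optimal pair with $x_0\in\Omega$. For large $T$, (5) provides a first time $h\le T/2$ at which $|v(h)|\le\eta$. Before that time,
$$1+|u|\le1+L+|v|\le3L|v|^2/\eta^2,$$
so (5) gives $\Lambda\le3L^2\varepsilon_T/\eta^2$. This is at most $\frac14$ for large $T$, independently of $x_0$. Let $\omega$ be a modulus of continuity of $\mu^\star$ on $D$. By Lemma 3,
$$\begin{aligned}|\mu_T(x_0,0)-\mu^\star(x_0)|&\le|u(0)-u(h)|+|v(h)|+|\mu^\star(x(h))-\mu^\star(x_0)|\\&\le9L^3\varepsilon_T(1+G_T)/\eta^2+\eta+\omega\big(3L^2\varepsilon_T/\eta^2\big).\end{aligned}$$
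Let $T\to\infty$ and then $\eta\to0$. The last assertion follows from Lemma 4 and Theorem 1. ∎

**Remark 3.** In all three examples of [1], $Q$ is polynomial, $f$ is smooth and $\frac{\partial f}{\partial x}(0)$ is Hurwitz. They therefore satisfy the hypotheses that Theorem 2 adds to Assumption 1.

## 5 A Counterexample

We now show that (6) cannot be omitted. In the system below, $|x|$ decays at a fixed rate while the direction of $x$ is unstable. A very brief input can then have a disproportionate effect on the terminal cost.

**Proposition 1.** *There is a problem with $n=3$, $m=1$, $Q(x)=2|x|^2$ and $\Omega$ the closed unit ball that satisfies Assumption 1, but for which $\mu_T(\cdot,0)$ does not converge uniformly to $\mu^\star$ on $\Omega$.*

*Proof.* **The data.** Let $M=\operatorname{diag}(0,4,1)$ and
$$f(x)=Mx-\Big(1+\frac{x^{\mathrm T}Mx}{|x|^2}\Big)x,\qquad f(0)=0.$$
This field is Lipschitz, since it is homogeneous of degree one and smooth off the origin. Let $\chi(\theta)=(1-\theta^2)_+^3$, a $C^2$ function with $0\le\chi\le1$ and $|\chi''|\le6$. On the half-space $H=\{x_1>0\}$, use the coordinates
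$$r=|x|,\qquad z=r^4x_2/x_1,\qquad w=rx_3/x_1.$$
With $e_2=(0,1,0)^{\mathrm T}$, define on $H$
$$\gamma(r,w)=\tfrac12\chi(w/r)\big(w^2-|\log r|\big)_+,\qquad g=\frac{x_1\gamma}{r^4}\Big(e_2-\frac{x_2}{r^2}x\Big),\qquad \phi=r^2\chi(w/r)\chi(z/r^4),$$
and set $g=0$ and $\phi=0$ off $H$.

The field $g$ vanishes for $r\le\frac12$. Moreover $x_1\gamma=x_1k(r,x_3/x_1)$, where $k(r,\theta)$ is locally Lipschitz and vanishes for $|\theta|\ge1$. Thus $x_1\gamma$ has an essentially bounded gradient on bounded subsets of $H$ and tends to zero with $x_1$. So $g$ is locally Lipschitz on $\mathbb R^3$.

Since $x^{\mathrm T}f=-|x|^2$ and $x^{\mathrm T}g=0$, every input gives $\dot r=-r$. Therefore $V^\star=|x|^2$ and $\mu^\star=0$. The half-space $H$ is invariant, and on it the system reads
$$\dot r=-r,\qquad\dot z=\gamma(r,w)u,\qquad\dot w=0.$$

**Regularity of $V_T$.** With $s=T-t$, write $V_T(x,t)=(1-e^{-2s})r^2+W(x,s)$, where $W$ is the least sum of control energy and terminal cost. On $H$, put
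$$\tau(r,w,s)=\int_{\log r-s}^{\log r}\gamma(e^\theta,w)^2\,\mathrm d\theta\le\frac14\int_{\mathbb R}(w^2-|\theta|)_+^2\,\mathrm d\theta=\frac{w^6}{6}.$$
The function $\tau$ is $C^1$, because its integrand and the $w$-derivative of that integrand are continuous. By the Cauchy–Schwarz inequality, the cheapest input that shifts $z$ by $\tau q$ is $u=q\gamma$. Hence
$$W=\min_{q\in\mathbb R}\big\{\tau q^2+\phi(re^{-s},z+\tau q,w)\big\}. \tag{7}$$
Since $\phi(r,z,w)=0$ for $|w|\ge r$, we have $w^6|\phi_{zz}|\le6$ everywhere, and so $\tau|\phi_{zz}|\le1$. The left side of
$$2q+\phi_z(re^{-s},z+\tau q,w)=0 \tag{8}$$
therefore has $q$-derivative at least $1$. Its unique root minimizes (7), and it is $C^1$ in $(r,z,w,s)$ by the implicit function theorem. Thus $W$ is $C^1$ on $H\times[0,\infty)$.

Outside the closed cone $\{|x_2|,|x_3|\le x_1\}$ we have $W=0$, because the uncontrolled trajectory never enters this cone and $\phi$ vanishes off it. This leaves only $x=0$. For $r\le\frac12$ the input has no effect, and
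$$W=e^{-2s}r^2\chi(e^sx_3/x_1)\chi(e^{4s}x_2/x_1)\ \text{ on }H,\qquad W=0\ \text{ off }H. \tag{9}$$
This is homogeneous of degree two in $x$, so it is $C^1$ at $x=0$ as well.

Hence $V_T$ is $C^1$ and is attained by continuous inputs. By dynamic programming it solves its HJB equation, and these inputs are given by $\mu_T$. Assumption 1 holds, and $\mu_T=q\gamma$ on $H$.

**Failure of convergence.** Put $\beta=-\chi(\frac12)\chi'(\frac12)>0$. For $s=T$, choose
$$r=1,\qquad w=\tfrac12e^{-T},\qquad q=\tfrac12\beta e^{2T},\qquad z=\tfrac12e^{-4T}-\tau(1,w,T)\,q.$$
These values satisfy (8). At the corresponding point $\bar x_T\in\Omega$,
$$\mu_T(\bar x_T,0)-\mu^\star(\bar x_T)=q\,\gamma(1,w)=\frac{\beta}{16}\,\chi\big(\tfrac12e^{-T}\big)\longrightarrow\frac\beta{16}>0.\qquad∎$$

**Remark 4.** In this example $\varepsilon_TG_T$ is bounded, so (6) cannot be relaxed to boundedness. Indeed, we may take $\sigma=T$, which gives $\varepsilon_T\le2e^{-2T}$. It remains to check that $G_T\le Ce^{2T}$. For $r\le\frac12$ this follows from (9). On the part of the cone where $\frac12\le r\le1$, the coordinates $(r,z,w)$ have bounded derivatives, and (7)–(8) give
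$$\nabla_{(r,z,w)}W=-q^2\nabla_{(r,z,w)}\tau+(e^{-T}\phi_r,\phi_z,\phi_w),$$
with the derivatives of $\phi$ taken at the terminal point. The last vector and $q$ are $O(e^{2T})$. Also $|\nabla_{(r,z,w)}\tau|\le Cw^4$, and $q=0$ unless $|w|\le e^{-T}$. The first term is therefore bounded.

## 6 Conclusion

For problems with $C^1$ value functions, one inequality and a confinement argument prove uniform convergence of the finite-horizon values for every positive semidefinite terminal cost. Uniform convergence of the feedback laws can fail in the same setting. It holds for locally Lipschitz state costs under (6), and in particular for systems with a stabilizable linearization.

We do not know whether the Lipschitz condition on $Q$ can be dropped from Theorem 2.
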